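\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\Null}{\mathrm{Null}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sp}{\mathcal{S}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ki}{k_{\mathrm{I}}}
\newcommand{\kp}{k_{\mathrm{P}}}

\begin{document}

\title{Single-Leader Formation Maneuvering\\ with Time-Varying Follower Gains}
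\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many leaders are needed to maneuver a formation whose followers neither know the maneuver nor communicate. The agents are single integrators that measure relative positions over a fixed undirected graph. The usual answer is two leaders for translation and scaling, and $d+1$ for affine maneuvers in $\R^d$. We show that these numbers are necessary for linear time-invariant followers, but that one leader suffices when the followers run the usual proportional-integral law with suitable time-varying gains. For infinitesimally bearing rigid formations and bounded gains that exponentially stabilize the shape, we give a necessary and sufficient condition for one leader to impose every constant-velocity translation and scaling at a uniform exponential rate. Whenever it holds, one fixed randomized leader law, which knows neither the graph nor the gains, achieves asymptotic tracking almost surely. With three or more agents, a generic and arbitrarily small oscillation in the scalar gain of one follower is enough, and all followers but at most one can play this role. We also give a deterministic, globally exponentially convergent single-leader law for bearing-based formations and for affine formations in general position with a positive semi-definite stress of maximal rank. For this law, one or $d$ neighbors of the leader, respectively, use fast periodic gains known to the leader.
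\end{abstract}

\section{Introduction}

In leader-follower formation maneuvering, the followers regulate constraints that are invariant under a family of motions, and the leaders select a motion from that family. Zhao and Zelazo \cite{ZZ15,ZZ17} used bearing constraints and a proportional-integral (PI) law to obtain translation and scaling in this way. They concluded that two or more leaders are required, and observed that these leaders have to coordinate and share global information. Later work has the same feature. Affine maneuvers in $\R^d$ use $d+1$ leaders \cite{Lin16,Zhao18}, and recent work on non-uniform scaling uses two \cite{HeJing}. The coordination that was removed from the followers thus reappears among the leaders.

Several approaches reduce the number of informed agents by asking more of the others. In \cite{Coogan,Yang19}, few agents, or only one, know the desired size, while the others know the nominal shape and estimate the size. In \cite{Marina16,Marina21,MarinaAffine}, the motion pattern is built into parameters that are distributed over the network. Persistently exciting formations need only one leader, but the followers are given time-varying desired bearings \cite{Tang22,Bouazza}. For distance-based formations, a cooperating clique of $d+1$ agents can steer position and orientation \cite{Chen17}. We know of no earlier result in which one agent commands all constant-velocity translational and scaling maneuvers, or all affine ones, of followers that only regulate their invariant constraints.

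In this paper we show that this is possible. The usual leader count is the number of positions that determine a target configuration. However, once a PI-controlled formation performs a maneuver, the integrators of the followers sustain it. A leader therefore only has to bring the formation onto the maneuver. Under constant gains a conservation law prevents a single leader from doing so, and a time-varying gain can break this law.

There are three main results. Firstly, for infinitesimally bearing rigid formations, Theorem~\ref{thm_iff} characterizes the bounded shape-stabilizing gains under which one leader can impose every constant-velocity maneuver uniformly exponentially. It also shows that whenever a leader with complete knowledge can do this, a fixed randomized law that observes one neighbor achieves tracking almost surely. Secondly, for three or more agents, Theorem~\ref{thm_universal} gives a family of scalar gains, the same for all formations, almost every member of which meets the condition. Thirdly, Theorem~\ref{thm_general} treats general positive semi-definite formation Laplacians. It shows that a neighbor of the leader with a suitable fast periodic gain, known to the leader, can take the place of a leader. For affine formations in general position this reduces the number of leaders from $d+1$ to one.

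Our methods draw on classical ideas. Time-varying feedback can remove fixed modes in decentralized control \cite{AndersonMoore}. Section~\ref{sec_general} uses vibrational control and averaging \cite{Meerkov,Khalil}. Zero-mean multiplicative noise can stabilize a scalar state almost surely and in small moments \cite{Khasminskii,Mao,Ranade}, an effect that is also known in consensus networks \cite{LiWuZhang}.

\section{Notations and Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\otimes$ for the Kronecker product, $\one_n$ for the all-one vector, and $x^H$ for the conjugate transpose. For a unit vector $g\in\R^d$, let $P_g\triangleq I_d-gg^T$. The letters $C$ and $c$ denote positive constants that may change from line to line. Differential equations with discontinuous coefficients hold almost everywhere.

\subsection{Preliminaries to Formation Laplacians}

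Let $\G=(\V,\E)$ be an undirected graph with $\V=\{1,\dots,n\}$ and neighbor sets $\N_i$, and let $d\ge2$. A \emph{formation Laplacian} is a symmetric positive semi-definite matrix $\L\in\R^{dn\times dn}$ such that $\L(\one_n\otimes I_d)=0$ and the $d\times d$ block $\L_{ij}$ vanishes whenever $i\neq j$ and $(i,j)\notin\E$. For positions $p=[p_1^T,\dots,p_n^T]^T$, agent $i$ can compute $(\L p)_i=\sum_{j\in\N_i}\L_{ij}(p_j-p_i)$ from relative positions. The space of admissible configurations is $\Sp\triangleq\Null(\L)$.

Let $r\in\R^{dn}$ be a nominal configuration of distinct points. Two cases are of main interest.
\begin{enumerate}[(a)]
\item The \emph{bearing Laplacian} has $\L_{ij}=-P_{g_{ij}^*}$ for $(i,j)\in\E$, where $g_{ij}^*=(r_j-r_i)/\|r_j-r_i\|$. Its norm is at most twice the maximum degree. The formation is \emph{infinitesimally bearing rigid} if and only if \cite{ZZ16a,ZZ16b}
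\[
\Sp=\{\one_n\otimes p_c+sr:\ p_c\in\R^d,\ s\in\R\}.
\]
In this case $\dim\Sp=d+1$.
\item An \emph{affine formation} has $\L=\Omega\otimes I_d$, where the $r_i$ affinely span $\R^d$ and $\Omega$ is a positive semi-definite equilibrium stress matrix of rank $n-d-1$ \cite{Lin16,Zhao18}. The null space of $\Omega$ consists of the affine functions evaluated at $r_1,\dots,r_n$. Hence $\Sp$ consists of the affine images of $r$, and $\dim\Sp=d(d+1)$.
\end{enumerate}

\section{Problem Statement of Single-Leader Formation Maneuvering}

Every agent is a single integrator.

\begin{definition}[Maneuver]
A \emph{maneuver} is a trajectory $p^*(t)=p^*(0)+tv^*$ with $p^*(0),v^*\in\Sp$. The formation \emph{tracks} it if $p(t)-p^*(t)\to0$ and $\dot p(t)\to v^*$ as $t\to\infty$.
\end{definition}

In the bearing-based case, with $r$ centered at the origin, a maneuver has the form $\one_n\otimes p_c(t)+s(t)r$, where the centroid $p_c$ and the scale $s$ have constant rates. These are the motions considered in \cite{ZZ15}. If $s(t)$ has a positive lower bound, tracking implies that the bearings converge to $g_{ij}^*$.

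We first confirm the usual leader count for linear time-invariant followers of any order and with any information pattern.

\begin{proposition}[Time-Invariant Followers]\label{prop_LTI}
Let the positions $p_\ell$ of $n_\ell$ leaders drive the follower positions $p_f$ through $\dot x=Ax+Bp_\ell$, $p_f=Hx$, where $A,B,H$ and $x(0)$ do not depend on the maneuver. If the leaders can make the formation track every maneuver, then $dn_\ell\ge\dim\Sp$.
\end{proposition}
\begin{proof}
Subtract two solutions that track maneuvers whose velocities differ by $v$, and let $\hat p(\lambda)$ be the Laplace transform of the difference. Then $\lambda^2\hat p(\lambda)\to v$ as $\lambda\downarrow0$. The identity $\hat p_f=H(\lambda I-A)^{-1}B\hat p_\ell$ holds for large $\lambda$, and by analyticity for all small $\lambda>0$. Thus $\hat p(\lambda)$ lies in a subspace of dimension $dn_\ell$ that depends only on $\lambda$. Linear dependence is preserved in the limit, so any $dn_\ell+1$ vectors $v\in\Sp$ are dependent.
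\end{proof}

This gives $n_\ell\ge2$ for bearing-based formations and $n_\ell\ge d+1$ for affine ones.

From now on, agent $1$ is the only leader. Each follower runs
\begin{align}\label{eq_follower}
\dot p_i=-\kp K_i(t)(\L p)_i-\ki\xi_i,\qquad \dot\xi_i=K_i(t)(\L p)_i,\qquad i=2,\dots,n,
\end{align}
where $\kp,\ki>0$ and the gains $K_i:[0,\infty)\to\R^{d\times d}$ are bounded and piecewise continuous. For $K_i\equiv I_d$ this is the PI law of \cite{ZZ15}. A gain is \emph{scalar} if it is a multiple of $I_d$. Denote $\beta\triangleq\ki/\kp$.

\begin{problem}[Single-Leader Formation Maneuvering]\label{problem}
Find gains $K_i$ that do not depend on the maneuver, and a leader law, such that the formation tracks every maneuver from every initial state. The leader may use the maneuver, its own position, and the relative positions of its neighbors.
\end{problem}

Define the errors $\delta\triangleq p-p^*$ and $w_i\triangleq-\ki\xi_i-v_i^*$. The subscript $f$ selects the followers. Let $K\triangleq\mathrm{diag}(K_2,\dots,K_n)$ and $J\triangleq\one_{n-1}\otimes I_d$. Since $\L_{f1}=-\L_{ff}J$, law \eqref{eq_follower} becomes
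\begin{align}\label{eq_error}
\dot\delta_f=w_f-\kp K\L_{ff}(\delta_f-J\delta_1),\qquad
\dot w_f=-\ki K\L_{ff}(\delta_f-J\delta_1).
\end{align}

\section{Proposed Control Law and Convergence Analysis}\label{sec_bearing}

This section treats bearing-based formations. The following assumption holds throughout it.

\begin{assumption}\label{as_rigid}
The matrix $\L$ is the bearing Laplacian of an infinitesimally bearing rigid formation.
\end{assumption}

Let agent $2$ be any neighbor of the leader. Define $q_i\triangleq(r_i-r_1)/\|r_2-r_1\|$, $q\triangleq[q_2^T,\dots,q_n^T]^T$, and $g\triangleq q_2=g_{12}^*$. If $\L_{ff}x=0$, then $[0,x^T]^T\in\Sp$ because $\L$ is positive semi-definite. Hence $\Null(\L_{ff})=\mathrm{span}\{q\}$.

\subsection{A Randomized Leader Law}

The leader first moves onto its own reference, so that $\delta_1(t_0)=0$ at an integer time $t_0$. Afterwards it returns to the reference at every integer time $k$. There it measures the error $\sigma\triangleq g^T\delta_2$ in the length of one edge:
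\[
\sigma(k)=g^T\big(p_2(k)-p_1(k)\big)-g^T\big(p_2^*(k)-p_1^*(k)\big).
\]
Set $\sigma(t_0-1)\triangleq\sigma(t_0)$. Time is divided into stages $[t_j,t_{j+1})$, $j\ge0$, of integer lengths $N_j$. For $t_j\le k<t_{j+1}$ and $t\in[k,k+1)$, the proposed law is
\begin{equation}\label{eq_leader}
\begin{aligned}
\dot p_1(t)&=v_1^*+\gamma_jh_k\theta_k\cdot
\begin{cases}1-\tau_k,&t<k+\tau_k,\\-\tau_k,&t\ge k+\tau_k,\end{cases}\\
h_k&=\sigma(k)-\sigma(k-1)-\rho_j,\qquad \rho_j=-\sigma(t_j)/N_j.
\end{aligned}
\end{equation}
Here $\theta_k$ is uniform on the unit sphere, $\tau_k$ is uniform on $(0,1)$, and all these variables are independent. We consider constant parameters $(\gamma_j,N_j)=(\gamma,N)$ and the fixed schedule
\begin{align}\label{eq_schedule}
\gamma_j=(j+1)^{-1/8},\qquad N_j=j+1.
\end{align}

The number $\rho_j$ is the rate that would remove the length error within the stage, and $h_k$ is the observed deviation from that rate. The leader makes a round trip of size proportional to $|h_k|$ in a random direction:
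\begin{align}\label{eq_tent}
\delta_1(k+t)=\gamma_jh_k\theta_k\big(\min\{t,\tau_k\}-t\tau_k\big),\qquad 0\le t\le1.
\end{align}
The law \eqref{eq_leader}--\eqref{eq_schedule} does not involve $n$, the graph, $\kp$, $\ki$, or the gains $K_i$.

\subsection{Scale Dynamics}

Define the \emph{shape error}
\[
y\triangleq\big(\delta_f-(g^T\delta_2)q,\ w_f-(g^Tw_2)q\big).
\]
Since $\L_{ff}q=0$, equation \eqref{eq_error} induces a system $\dot y=A(t)y+B(t)\delta_1$ with bounded coefficients on the subspace in which $y$ lies.

\begin{definition}
The gains are \emph{shape stabilizing} if $\dot y=A(t)y$ is uniformly exponentially stable.
\end{definition}

For such gains, let $m(t)$ be the limit that $g^Tw_2$ would reach if $\delta_1$ were zero from time $t$ onward. It is the error in the scaling rate that remains if the leader does nothing further.

\begin{lemma}\label{lem_m}
Suppose the gains are shape stabilizing. Then
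\[
m=g^Tw_2+\ell(t)^Ty=\chi(t)^Tw_f-\dot\chi(t)^T\delta_f,
\]
where $\ell,\chi,\dot\chi,\ddot\chi$ are bounded, are periodic if $K$ is, and satisfy
\begin{align}\label{eq_adjoint}
\ddot\chi=\L_{ff}K^T(\kp\dot\chi-\ki\chi).
\end{align}
With $a(t)\triangleq J^T\chi(t)\in\R^d$, every motion of the leader gives
\begin{align}\label{eq_mdot}
\dot m=-\ddot a(t)^T\delta_1.
\end{align}
\end{lemma}
\begin{proof}
For $\delta_1\equiv0$ we have $g^T\dot w_2=\varphi(t)^Ty$ with $\varphi$ bounded. Let $\Phi$ be the transition matrix of $A$. Then $m=g^Tw_2+\ell^Ty$ with $\ell(t)=\int_t^\infty\Phi(\tau,t)^T\varphi(\tau)\D\tau$. This function is bounded, solves $\dot\ell=-A^T\ell-\varphi$, and is periodic if $K$ is. Hence $m=\chi_0^T\delta_f+\chi^Tw_f$ with bounded Lipschitz coefficients. Since $m$ is constant along every solution of \eqref{eq_error} with $\delta_1\equiv0$,
\[
\dot\chi=-\chi_0,\qquad \dot\chi_0=\L_{ff}K^T(\kp\chi_0+\ki\chi).
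\]
This gives \eqref{eq_adjoint}. For general $\delta_1$ we obtain $\dot m=(\kp\chi_0+\ki\chi)^TK\L_{ff}J\delta_1=\dot\chi_0^TJ\delta_1$, which is \eqref{eq_mdot}.
\end{proof}

We call $a$ the \emph{coupling vector}. If $a$ is constant, the leader cannot change $m$. By \eqref{eq_error}, tracking implies $w_f\to0$ and hence $m\to0$. So in that case only maneuvers in the hyperplane $m(0)=0$ can be tracked.

This happens for constant scalar gains $K_i=\mu_iI_d$ with $\mu_i>0$. These gains are shape stabilizing, because $K\L_{ff}$ is similar to a positive semi-definite matrix, has null space $\mathrm{span}\{q\}$, and each positive eigenvalue $\lambda$ contributes the stable polynomial $s^2+\kp\lambda s+\ki\lambda$. The quantity $q^TK^{-1}w_f$ is conserved, and $w_f\to mq$ when $\delta_1\equiv0$. Hence $\chi=K^{-1}q/(q^TK^{-1}q)$ and
\begin{align}\label{eq_aconst}
a=\frac{\sum_iq_i/\mu_i}{\sum_i\|q_i\|^2/\mu_i}.
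\end{align}
Thus $a$ is a weighted mean of the inverted positions $q_i/\|q_i\|^2$. Changing $\mu_j$ moves $a$ unless $a=q_j/\|q_j\|^2$. This suggests letting a gain vary in time.

\begin{definition}
The coupling vector is \emph{persistently varying} if there exist $T,\eta>0$ such that the set $a([t,t+T])$ has diameter at least $\eta$ for every $t\ge0$.
\end{definition}

\subsection{Convergence Analysis}

Under law \eqref{eq_leader}, the error $m$ performs a random walk whose steps shrink with the observed error. The next lemma shows that such a walk tends to zero, even when the observation is disturbed by stable modes that the same steps excite.

\begin{lemma}\label{lem_walk}
Let $X_k=(x_k,Y_k)$, with $x_k$ scalar, satisfy
\begin{align}\label{eq_walk}
x_{k+1}=x_k+\gamma h_kZ_k,\qquad Y_{k+1}=A_kY_k+\gamma h_kW_k,
\end{align}
where $h_k-x_k$ is a fixed linear function of $Y_k$. Suppose $A_k$ is deterministic and uniformly exponentially stable. Suppose the pairs $(Z_k,W_k)$ are independent, uniformly bounded, and symmetric in distribution. Let $b_k\triangleq\Ex Z_k^2$, and suppose there exist $b>0$ and an integer $T\geq1$ such that
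\begin{align}\label{eq_PE}
b_l+\dots+b_{l+T-1}\ge bT\qquad\text{for all }l.
\end{align}
Then there exist $\gamma_*,C,c>0$ such that, for all $\gamma\in(0,\gamma_*]$ and $k\ge l$,
\[
\Ex\big[\|X_k\|^{1/2}\,\big|\,X_l\big]\le Ce^{-c\gamma^2(k-l)}\|X_l\|^{1/2}.
\]
\end{lemma}
\begin{proof}
By uniform exponential stability, there exist symmetric $P_k$ with $I\preceq P_k\preceq CI$ and $A_k^TP_{k+1}A_k=P_k-I$. For $\eta>0$ to be chosen, let $R_k=x_k^2+\eta Y_k^TP_kY_k$. Condition on $X_k\ne0$, and use homogeneity to assume $R_k=1$. Then
\begin{align*}
u&\triangleq R_{k+1}-1=-\eta\|Y_k\|^2+\gamma U_1+\gamma^2U_2,\\
U_1&=2h_k\big(x_kZ_k+\eta Y_k^TA_k^TP_{k+1}W_k\big),\qquad
U_2=h_k^2\big(Z_k^2+\eta W_k^TP_{k+1}W_k\big).
\end{align*}
For fixed $\eta$ and small $\gamma$ we have $-1\le u\le1/20$. On $(-1,1/20]$ the second derivative of $(1+u)^{1/4}$ is at most $-1/6$, so $(1+u)^{1/4}\le1+u/4-u^2/12$. Since $U_1$ is odd and $U_2$ is even in $(Z_k,W_k)$, we have $\Ex U_1=0$ and $\Ex u^2\ge\gamma^2\Ex U_1^2$. Therefore
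\[
\Ex R_{k+1}^{1/4}\le1-\frac{\eta}{4}\|Y_k\|^2+\gamma^2\Big(\frac{\Ex U_2}{4}-\frac{\Ex U_1^2}{12}\Big).
\]
If $Y_k=0$, then $h_k=x_k=\pm1$, and the bracket is at most $b_k/4+C_1\eta-b_k/3$ with $C_1$ independent of $\eta$. In general, the bracket is a polynomial of degree four in $X_k$ with uniformly bounded coefficients, and $1-|x_k|\le C\eta\|Y_k\|^2$. On the bounded set $R_k=1$ it is therefore at most $-b_k/12+C_1\eta+C_\eta\|Y_k\|$. Maximizing over $\|Y_k\|$ gives
\[
\Ex R_{k+1}^{1/4}\le1-\gamma^2\Big(\frac{b_k}{12}-C_1\eta-\frac{C_\eta^2\gamma^2}{\eta}\Big).
\]
Choose $\eta$, and then $\gamma_*\le1$, so that the last two terms in the bracket sum to at most $b/24$. Iterating and using \eqref{eq_PE} yields $\Ex[R_k^{1/4}\mid X_l]\le Ce^{-b\gamma^2(k-l)/24}R_l^{1/4}$.
\end{proof}

To state the first main result, let
\[
D(t)\triangleq\|\delta(t)\|+\|w_f(t)\|+\|\dot\delta_1(t)\|,\qquad D_0\triangleq\|\delta_f(t_0)\|+\|w_f(t_0)\|.
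\]
By \eqref{eq_error}, $D(t)\to0$ implies tracking.

\begin{theorem}[Necessary and Sufficient Condition]\label{thm_iff}
Under Assumption~\ref{as_rigid}, suppose the gains are shape stabilizing. The following statements are equivalent.
\begin{enumerate}[(a)]
\item There exist $C,c>0$ such that, for every integer $t_0\ge0$ and every follower state at $t_0$, some Lipschitz leader motion with $\delta_1(t_0)=0$ gives $D(t)\le Ce^{-c(t-t_0)}D_0$ for almost all $t\ge t_0$.
\item The coupling vector is persistently varying.
\item For every sufficiently small $\gamma>0$ and every $N\ge N_*(\gamma)$, there exist $C,c>0$ such that law \eqref{eq_leader} with constant parameters gives, for every $t_0$ and every follower state,
\[
\Ex\Big[\Big(\sup_{t\ge t_0}e^{c(t-t_0)}D(t)\Big)^{1/2}\Big]\le CD_0^{1/2}.
\]
\end{enumerate}
If they hold, law \eqref{eq_leader} with the fixed schedule \eqref{eq_schedule} tracks every maneuver from every initial state almost surely.
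\end{theorem}
\begin{proof}
(c)$\Rightarrow$(a): Choose a realization for which the random variable in (c) does not exceed its mean.

(a)$\Rightarrow$(b): Suppose (b) fails. For any $T\ge2$ and $\eta\in(0,1)$, there is then an integer $t_0$ such that $a([t_0,t_0+T])$ has diameter less than $\eta$. Since $\ddot a$ is bounded, Taylor's formula with step $\sqrt\eta$ gives $\|\dot a\|\le C\sqrt\eta$ on this interval. Take $\delta_f(t_0)=0$ and $w_f(t_0)=q$, so that $m(t_0)=1$. The motion given by (a) makes $m(t)\to0$. By \eqref{eq_mdot} and integration by parts,
\[
1=\Big|\int_{t_0}^\infty\dot a^T\dot\delta_1\,\D t\Big|\le C\big(\sqrt\eta+e^{-cT}\big).
\]
This is false for small $\eta$ and large $T$.

(b)$\Rightarrow$(c): We proceed in three steps.

\emph{Step 1: One stage.} In stage $j$, define for $t_j\le k\le t_{j+1}$
\[
x_k=m(k)-\rho_j,\qquad Y_k=\big(y(k),\ \sigma(k)-\sigma(k-1)-m(k)\big),\qquad X_k^{(j)}=(x_k,Y_k).
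\]
Then $h_k-x_k$ is the last entry of $Y_k$. Substituting \eqref{eq_tent} into \eqref{eq_mdot} and integrating by parts gives the first equation of \eqref{eq_walk}, with $\gamma=\gamma_j$ and
\[
Z_k=\theta_k^T\big[a(k+\tau_k)-(1-\tau_k)a(k)-\tau_ka(k+1)\big].
\]
By \eqref{eq_error} and Lemma~\ref{lem_m}, $\dot\sigma-m$ is a linear function of $(y,\delta_1)$ with bounded coefficients. By \eqref{eq_mdot}, the variation of $m$ on $[k,k+1]$ depends only on $\delta_1$. Hence $Y_{k+1}$ is a uniformly bounded linear function of $y(k)$ and of $\delta_1$ on $[k,k+1]$. This gives the second equation of \eqref{eq_walk}.

The matrix $A_k$ ignores the last entry of $Y_k$ and maps $y(k)$ to $\Phi(k+1,k)y(k)$ in the first component. It is therefore uniformly exponentially stable. The pair $(Z_k,W_k)$ is a uniformly bounded function of $(\theta_k,\tau_k)$ that is odd in $\theta_k$.

\emph{Step 2: Condition \eqref{eq_PE}.} We have
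\[
b_k=\frac1d\int_0^1\big\|a(k+\tau)-(1-\tau)a(k)-\tau a(k+1)\big\|^2\D\tau.
\]
If \eqref{eq_PE} fails for all $b$ and $T$, there exist integers $l_T$ with $b_{l_T}+\dots+b_{l_T+T-1}\to0$ as $T\to\infty$. The functions $a,\dot a,\ddot a$ are bounded. By the Arzel\`a--Ascoli theorem, a subsequence of the translates $a(l_T+\cdot)$ converges in $C^1$ on compact subsets of $[0,\infty)$. The limit is $C^1$ and affine on every $[k,k+1]$, so it is affine. It is also bounded, so it is constant. This contradicts (b). Hence Lemma~\ref{lem_walk} applies in every stage with $\gamma_j\le\gamma_*$.

\emph{Step 3: Successive stages.} Let $F_j=\Ex\|X_{t_j}^{(j)}\|^{1/2}$ and $H_j=\Ex|\rho_j|^{1/2}$. Since $\sigma(t_j)=-N_j\rho_j$,
\[
|\sigma(t_{j+1})|=\Big|\sum_{k=t_j+1}^{t_{j+1}}\big(\sigma(k)-\sigma(k-1)-\rho_j\big)\Big|\le2\sum_{k=t_j+1}^{t_{j+1}}\|X_k^{(j)}\|.
\]
Moreover, $X_{t_{j+1}}^{(j+1)}=X_{t_{j+1}}^{(j)}+(\rho_j-\rho_{j+1},0)$ and $N_{j+1}\ge N_j$. Lemma~\ref{lem_walk} and the subadditivity of the square root give
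\[
H_{j+1}\le\eta_jF_j,\qquad F_{j+1}\le\eta_jF_j+H_j+H_{j+1},\qquad \eta_j\triangleq C\gamma_j^{-2}N_j^{-1/2}.
\]
If $\eta_j\le1/8$, it follows that
\begin{align}\label{eq_half}
F_{j+1}+2H_{j+1}\le4\eta_jF_j+H_j\le\tfrac12(F_j+2H_j).
\end{align}
Let $\bar D_j$ be the supremum of $D$ over stage $j$. The follower state is a bounded linear function of $(\sigma,m,y)$. Hence $\bar D_j\le C\big(N_j|\rho_j|+\sum_{k=t_j}^{t_{j+1}}\|X_k^{(j)}\|\big)$, and
\begin{align}\label{eq_sup}
\Ex\bar D_j^{1/2}\le CN_j(F_j+H_j).
\end{align}
For constant $\gamma\le\gamma_*$ and large $N$, \eqref{eq_half} and \eqref{eq_sup} give $\Ex\bar D_j^{1/2}\le C2^{-j}D_0^{1/2}$. Summing with the weights $2^{(j+1)/2}$ proves (c) with $c=(\ln2)/N$.

Finally, under \eqref{eq_schedule} we have $\gamma_j\to0$ and $\eta_j=C(j+1)^{-1/4}\to0$. Thus \eqref{eq_half} and \eqref{eq_sup} hold after finitely many stages, at which point the state is a bounded random variable. Consequently $\sum_j\Ex\bar D_j^{1/2}<\infty$, and $D(t)\to0$ almost surely.
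\end{proof}

For periodic gains, Theorem~\ref{thm_iff} gives a dichotomy. Either $a$ is constant and no leader law solves Problem~\ref{problem}, or the fixed law \eqref{eq_leader}--\eqref{eq_schedule} solves it almost surely.

The leader's lack of knowledge has a cost. Under \eqref{eq_leader}, $m(k)$ is a martingale. Unless $m(t_0)=0$, the errors therefore do not converge in the mean, and arbitrarily large transients have positive probability. Section~\ref{sec_general} avoids this when the leader knows the gains.

\subsection{Selection of the Follower Gains}

It remains to find gains that satisfy Theorem~\ref{thm_iff} and can be chosen without knowing the formation. Consider the scalar gains
\begin{align}\label{eq_cos}
K_i(t)=\frac{I_d}{1+\varepsilon_i\cos\nu t},\qquad |\varepsilon_i|\le\frac14,\qquad \nu\ge2\beta.
\end{align}
Small eigenvalues of $\L_{ff}$ give very lightly damped modes, so a periodic gain might cause parametric resonance. The next lemma excludes this for every formation.

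\begin{lemma}\label{lem_stable}
The gains \eqref{eq_cos} are shape stabilizing.
\end{lemma}
\begin{proof}
The Floquet multipliers of $\dot y=A(t)y$ depend continuously on the $\varepsilon_i$, and lie inside the unit circle when all $\varepsilon_i=0$. It thus suffices to exclude a nonzero complex solution such that $e^{-\im\omega t}y(t)$ has period $2\pi/\nu$, where $\omega$ is real and $|\omega|\le\nu/2$.

For such a solution let $e=\L_{ff}\delta_f$ and $f=Ke$. Both depend only on $y$, and \eqref{eq_error} gives $\ddot e=-\L_{ff}(\kp\dot f+\ki f)$. If $f\equiv0$, then $\L_{ff}\delta_f\equiv\L_{ff}w_f\equiv0$ and $y\equiv0$. So $f\not\equiv0$. Let $e_l,f_l$ be the Fourier coefficients at the frequencies $\omega_l=\omega+l\nu$, and let $\Delta=\mathrm{diag}(\varepsilon_iI_d)$. Then
\begin{align}\label{eq_balance}
e_l=f_l+\tfrac12\Delta(f_{l-1}+f_{l+1}),\qquad \omega_l^2e_l=(\ki+\im\kp\omega_l)\L_{ff}f_l.
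\end{align}

We eliminate the coefficients with $l\ne0$, for which $|\omega_l|\ge\beta$. For real $x\ne0$ define
\[
\zeta(x)=\frac{\ki+\im\kp x}{x^2},\qquad S(x)=\big(I-\zeta(x)\L_{ff}\big)^{-1}.
\]
Let $|x|\ge\beta$. For real $\lambda$ we have $|1-\zeta\lambda|\ge|\sin\arg\zeta|\ge1/\sqrt2$, so $\|S(x)\|\le\sqrt2$. Since $S'=(\zeta'/\zeta)(S-I)S$ and $|\zeta'/\zeta|\le2/|x|$, we also have $\|S'(x)\|\le7/\beta$.

On square-summable sequences indexed by $l\ge1$, let $\mathbf S(\omega)=\mathrm{diag}(S(\omega_l))$. Let $\mathbf T$ be block tridiagonal with zero diagonal blocks and off-diagonal blocks $\Delta/2$, so that $\|\mathbf T\|\le1/4$. Define $\mathbf R=(I+\mathbf{ST})^{-1}\mathbf S$. Its Neumann series shows that $\mathbf R^T=\mathbf R$ and $\|\mathbf R\|\le2.2$. The identity
\[
\mathbf R(\omega)-\mathbf R(0)=\big(I+\mathbf S(\omega)\mathbf T\big)^{-1}\big(\mathbf S(\omega)-\mathbf S(0)\big)\big(I+\mathbf T\mathbf S(0)\big)^{-1}
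\]
gives $\|\mathbf R(\omega)-\mathbf R(0)\|\le17|\omega|/\beta$.

Let $R$ be the first diagonal block of $\mathbf R$. Solving \eqref{eq_balance} for $l\ge1$ and for $l\le-1$, and using $S(-x)=\overline{S(x)}$, expresses every $f_l$ linearly in $f_0$. In particular,
\[
f_1=-\tfrac12R(\omega)\Delta f_0,\qquad f_{-1}=-\tfrac12\overline{R(-\omega)}\Delta f_0.
\]
Hence $f_0\ne0$, and we normalize $\|f_0\|=1$. Now $e_0=\Gamma(\omega)f_0$, where
\[
\Gamma(\omega)=I-\tfrac14\Delta\big(R(\omega)+\overline{R(-\omega)}\big)\Delta.
\]
The matrix $\Gamma(0)$ is real and symmetric. Since $\|\Delta\|^2/4\le1/64$, we have $\|\Gamma(\omega)-I\|\le0.1$ and $\|\Gamma(\omega)-\Gamma(0)\|\le0.6|\omega|/\beta$. Therefore
\begin{align}\label{eq_phase}
\mathrm{Re}(f_0^He_0)\ge0.9,\qquad |\mathrm{Im}(f_0^He_0)|\le0.6|\omega|/\beta.
\end{align}
If $\omega\ne0$, then \eqref{eq_balance} shows that $f_0^He_0$ is a real multiple of $\zeta(\omega)$. Its imaginary part is then $\omega/\beta$ times its real part, which contradicts \eqref{eq_phase}. If $\omega=0$, then \eqref{eq_balance} gives $\L_{ff}f_0=0$. Since $e_0$ is in the range of $\L_{ff}$, we get $f_0^He_0=0$, which again contradicts \eqref{eq_phase}.
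\end{proof}

Call follower $j$ \emph{exceptional} if $q_j/\|q_j\|^2=J^Tq/\|q\|^2$. The points $q_j/\|q_j\|^2$ are distinct, so at most one follower is exceptional.

\begin{theorem}[One Leader Suffices]\label{thm_universal}
Under Assumption~\ref{as_rigid}, let $n\ge3$, and let any agent be the leader. Let $\W$ be a set of followers that contains a non-exceptional one. Use the gains \eqref{eq_cos} with $\varepsilon_i=0$ for $i\notin\W$. Then, for all but finitely many $\nu\ge2\beta$ and almost every $(\varepsilon_i)_{i\in\W}\in[-1/4,1/4]^{\W}$, the leader law \eqref{eq_leader}--\eqref{eq_schedule} tracks every maneuver from every initial state almost surely. If $\W=\{j\}$, only finitely many values of $\varepsilon_j$ are excluded for each such $\nu$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_stable} and Theorem~\ref{thm_iff}, it suffices to show that the Fourier coefficient $\hat a$ of $a$ at frequency $\nu$ is nonzero. Since $1$ is not a Floquet multiplier, $\ell$ is the unique periodic solution of $\dot\ell=-A^T\ell-\varphi$. Hence $\chi$ and $\hat a$ are real analytic in $\varepsilon$ on a neighborhood of the cube. It is enough to show that $\hat a$ does not vanish identically.

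Let $j\in\W$ be non-exceptional, and let $q^{(j)}$ be $q$ with all blocks except $q_j$ set to zero. At $\varepsilon=0$ we have $\chi=q/\|q\|^2$. Differentiating \eqref{eq_adjoint} there and taking the Fourier coefficient at frequency $\nu$ gives
\[
\big((\ki-\im\kp\nu)\L_{ff}-\nu^2I\big)\frac{\partial\hat\chi}{\partial\varepsilon_j}=\frac{\ki}{2\|q\|^2}\L_{ff}q^{(j)}.
\]
Thus $\partial\hat a/\partial\varepsilon_j$ is a nonzero multiple of
\[
F(\lambda)\triangleq J^T(\L_{ff}+\lambda I)^{-1}\L_{ff}q^{(j)},
\]
evaluated at the nonreal number $\lambda=-\nu^2/(\ki-\im\kp\nu)$. The function $F$ is rational, and
\[
\lim_{\lambda\to0}F(\lambda)=J^T\Big(I-\frac{qq^T}{\|q\|^2}\Big)q^{(j)}=q_j-\|q_j\|^2\frac{J^Tq}{\|q\|^2}\ne0.
\]
So $F$ has finitely many zeros, and each of them corresponds to at most two values of $\nu$.
\end{proof}

Two cases deserve mention. If $\W$ contains all followers, and $\nu$ and the $\varepsilon_i$ are drawn independently from densities on the stated ranges, then the design succeeds on any given formation with probability one. No parameter is tuned to the formation. If $\W=\{j\}$, all other followers run the law of \cite{ZZ15} unchanged, no common clock is needed, and follower $j$ need not be a neighbor of the leader.

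Periodicity and small amplitude are not essential.

\begin{proposition}[Irregular Switching]\label{prop_switch}
Let the gains alternate between two sets of constant positive scalar values for which \eqref{eq_aconst} gives different vectors. Suppose the times between switches lie in a bounded interval $[T_0,T_1]$. If $T_0$ is sufficiently large, the gains are shape stabilizing and $a$ is persistently varying.
\end{proposition}
\begin{proof}
Both constant systems have transition matrices bounded by $Ce^{-2ct}$, with $C\ge1$. For $T_0\ge(\ln C)/c$, the switched transition matrix over any interval of length $t$ is bounded by $C^2e^{-ct}$. Hence $\ell$ has a bound independent of $T_0$. Let $t$ be a switching time, and let $m^0$ be the function of Lemma~\ref{lem_m} for the constant gains that start at $t$. For $\delta_1\equiv0$, the difference $m-m^0$ is constant on $[t,t+T_0]$ and is a bounded linear function of $y$. Thus $|m(t)-m^0(t)|\le Ce^{-cT_0}\|y(t)\|$ for every state. So $a(t)$ is within $Ce^{-cT_0}$ of the corresponding value \eqref{eq_aconst}. For large $T_0$, the values of $a$ at successive switches are therefore uniformly separated.
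\end{proof}

\section{A Deterministic Control Law for General Formations}\label{sec_general}

Now let $\L$ be any formation Laplacian. Let $\W$ be a set of followers with $\L_{j1}\ne0$, and let $\W_+\triangleq\W\cup\{1\}$. All other followers use $K_i\equiv I_d$. Consider the condition
\begin{align}\label{eq_localizable}
x\in\Sp\ \text{ and }\ x_j=0\ \text{ for all }j\in\W_+\quad\Longrightarrow\quad x=0.
\end{align}
It says that $\W_+$ would be a valid set of leaders in the conventional approach.

Condition \eqref{eq_localizable} is necessary for Problem~\ref{problem}, whatever the gains on $\W$ are. Indeed, suppose $x\ne0$ violates it. Then $\sum_{i\ge2}x_i^TK_i(\L p)_i=x^T\L p=0$. By \eqref{eq_follower}, $x^T\dot p$ is a constant that the leader cannot change. We show that the condition is also sufficient.

\subsection{A Periodic Leader Law}

Choose continuous $2\pi$-periodic $d\times d$ matrices $M_j,Q_j$, for $j\in\W$, with zero mean and with
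\begin{align}\label{eq_orth}
\text{mean of }M_i\L_{i1}Q_j=\begin{cases}I_d,&i=j,\\0,&i\ne j.\end{cases}
\end{align}
Such matrices always exist. Pick $u_j$ with $\|\L_{j1}u_j\|=1$. Let $\phi_j(\vartheta)\in\R^d$ have entries $\sqrt2\cos l\vartheta$, using each $l\in\{1,\dots,d|\W|\}$ exactly once over all $j$. Then $M_j=\phi_j(\L_{j1}u_j)^T$ and $Q_j=u_j\phi_j^T$ satisfy \eqref{eq_orth}. If every $\L_{j1}$ is invertible, one can instead take $M_j=\sqrt2\cos(l_j\vartheta)I_d$ and $Q_j=\sqrt2\cos(l_j\vartheta)\L_{j1}^{-1}$ with distinct positive integers $l_j$.

Fix any $\varepsilon>0$. The followers in $\W$ use
\begin{align}\label{eq_fastgain}
K_j(t)=I_d+\varepsilon M_j(\nu t).
\end{align}
The leader keeps a virtual position $\bar p_1$, an integral state $\xi_1$, and filter states $\hat z_j,\alpha_j\in\R^d$ for $j\in\W_+$. Let $\bar p$ be $p$ with $p_1$ replaced by $\bar p_1$, and let $\bar\delta\triangleq\bar p-p^*$. With a parameter $\kappa\ge0$, the leader law is
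\begin{equation}\label{eq_detleader}
\begin{aligned}
p_1&=\bar p_1+\varepsilon^{-1}\sum_{j\in\W}Q_j(\nu t)\alpha_j,\\
\dot{\bar p}_1&=-\kp e_1-\ki\xi_1,\qquad \dot\xi_1=e_1,\qquad e_1\triangleq(\L\bar p)_1+\alpha_1,\\
\dot{\hat z}_j&=\beta(\bar\delta_j-\hat z_j),\qquad
\dot\alpha_j=-\alpha_j+\beta(\bar\delta_j-\hat z_j)+\kappa\hat z_j,\qquad j\in\W_+.
\end{aligned}
\end{equation}
The first line fixes $\bar p_1(0)$, and its derivative is the velocity command of the leader. This command uses only the information allowed in Problem~\ref{problem}. The leader must share a clock with the agents in $\W$.

On average, the product of the leader's oscillation and the oscillating gain adds $\alpha_j$ to the error signal of follower $j$. The leader thereby acts through each agent in $\W$.

\subsection{Convergence Analysis}

\begin{theorem}[Global Exponential Convergence]\label{thm_general}
Suppose \eqref{eq_localizable} holds and $\|\L\|\le\Lambda$. There exists $\nu_*$, depending only on $\kp,\ki,\varepsilon,\Lambda$ and the matrices $M_j,Q_j$, such that the following hold under \eqref{eq_follower}, \eqref{eq_fastgain} and \eqref{eq_detleader} for every $\nu\ge\nu_*$.
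\begin{enumerate}[(a)]
\item If $\kappa=0$, then $\L p(t)\to0$ and $\dot p(t)\to v^*$ globally and exponentially for every maneuver.
\item There exists $\kappa_*>0$, which may depend on the formation and on the other parameters, such that for $0<\kappa\le\kappa_*$ every maneuver is tracked globally and exponentially.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $e_i=K_i(\L p)_i$ for $i\ge2$. Define $w=-\ki\xi-v^*\in\R^{dn}$ and $z=\bar\delta-w/\beta$. Then $\dot z=w=\beta(\bar\delta-z)$. Hence each $\hat z_j-z_j$ decays as $e^{-\beta t}$, independently of the other states. By this cascade structure we may set these differences to zero. Let $E^T$ select the blocks in $\W_+$. The closed loop is
\begin{align}\label{eq_closed}
\dot z=w,\qquad \dot w=-\ki\big(\L z+\L w/\beta+E\alpha+\tilde e\big),\qquad \dot\alpha=-\alpha+E^T(w+\kappa z).
\end{align}
Here $\tilde e_1=0$ and, with $Q\alpha\triangleq\sum_{j\in\W}Q_j\alpha_j$, the follower entries are
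\begin{align}\label{eq_tilde}
\tilde e_i=\varepsilon^{-1}\L_{i1}Q\alpha+
\begin{cases}
\varepsilon M_i(\L z+\L w/\beta)_i+M_i\L_{i1}Q\alpha-\alpha_i,&i\in\W,\\
0,&i\notin\W.
\end{cases}
\end{align}
Let $\psi\triangleq(\L z,\L w,E^Tw,\alpha)$. By \eqref{eq_orth}, $\tilde e$ is a linear function of $\psi$ whose coefficients are periodic in $\nu t$ and have zero mean.

(a) Let $\kappa=0$. Up to and including \eqref{eq_Vtilde}, all constants depend only on the quantities listed in the theorem. Define
\[
V_0=\frac{\|w\|^2}{2\ki}+\frac{z^T\L z}{2}+\frac{\|\alpha\|^2}{2},\qquad V_1=w^T(\L z-E\alpha).
\]
First omit $\tilde e$ from \eqref{eq_closed}. Then $\dot V_0=-\mathcal D$, where $\mathcal D\triangleq w^T\L w/\beta+\|\alpha\|^2$. Using $\|\L x\|^2\le\Lambda x^T\L x$ and Young's inequality,
\begin{align*}
\dot V_1&=-\ki\|\L z\|^2-\|E^Tw\|^2+w^T\L w+\ki\|\alpha\|^2+\alpha^TE^Tw-\kp(\L w)^T(\L z-E\alpha)\\
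&\le-\tfrac12\ki\|\L z\|^2-\tfrac12\|E^Tw\|^2+C\mathcal D.
\end{align*}
Also $|V_1|+\|\psi\|^2\le CV_0$. For a small $\eta>0$, the function $V=V_0+\eta V_1$ therefore satisfies $V_0/2\le V\le2V_0$ and $\dot V\le-c\|\psi\|^2$.

Restoring $\tilde e$ adds the term $-\big(w+\eta\ki(\L z-E\alpha)\big)^T\tilde e$ to $\dot V$. This term depends on $w$ only through $\psi$. Indeed, the second part of \eqref{eq_tilde} is supported on $\W$, and the first part enters through
\[
\sum_{i\ge2}w_i^T\L_{i1}=\big((\L w)_1-\L_{11}w_1\big)^T.
\]
The added term thus has the form $\psi^T\Psi'(\nu t)\psi$, where $\Psi$ is periodic and $\|\Psi\|\le C$. Moreover, \eqref{eq_closed} gives $\|\dot\psi\|\le C\|\psi\|$. Define $\tilde V=V-\nu^{-1}\psi^T\Psi(\nu t)\psi$. Its derivative is at most $-(c-C/\nu)\|\psi\|^2$. Hence there exists $\nu_*$ such that, for $\nu\ge\nu_*$,
\begin{align}\label{eq_Vtilde}
V_0/4\le\tilde V\le3V_0,\qquad \dot{\tilde V}\le-c\|\psi\|^2.
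\end{align}
Let $z^\perp$ be the projection of $z$ onto $\Sp^\perp$, and let $X=(z^\perp,w,\alpha)$. It obeys a closed linear system $\dot X=\mathcal A(t)X$. For the given formation, $V_0$ is positive definite in $X$, and so is $\|\psi\|^2$ by \eqref{eq_localizable}. Thus $X\to0$ exponentially. Both $\L p$ and $\dot p-v^*$ are bounded linear functions of $X$, which proves (a).

(b) For $0<\kappa\le1$, let $X=(z^\perp,w+\kappa z,\alpha)$ and $\rho=\kappa z$. These variables determine the state of \eqref{eq_closed}, and
\[
\|\dot X-\mathcal A(t)X\|\le C\kappa(\|X\|+\|\rho\|),\qquad \dot\rho=-\kappa\rho+\kappa(w+\kappa z).
\]
Therefore
\[
\frac{\D}{\D t}\big(\tilde V(t,X)+\|\rho\|^2\big)\le-c\|X\|^2+C\kappa\|X\|(\|X\|+\|\rho\|)-2\kappa\|\rho\|^2.
\]
The right-hand side is negative definite for small $\kappa$. So \eqref{eq_closed} is uniformly exponentially stable, which proves (b).
\end{proof}

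\begin{corollary}[Bearing-Based and Affine Maneuvering]\label{cor_affine}
Any single agent can serve as the leader and solve Problem~\ref{problem} with global exponential convergence, with follower gains arbitrarily close to $I_d$, in each of the following cases.
\begin{enumerate}[(a)]
\item The formation is infinitesimally bearing rigid, and one neighbor of the leader uses a matrix gain \eqref{eq_fastgain}. The threshold $\nu_*$ can be chosen to depend only on $\kp,\ki,\varepsilon,d$ and the maximum degree.
\item The formation is affine with $n\ge d+2$, any $d+1$ nominal positions are affinely independent, and $d$ neighbors of the leader with $\Omega_{j1}\ne0$ use scalar gains \eqref{eq_fastgain}. Such neighbors always exist.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), an element of $\Sp$ that vanishes at two agents is zero. Choose $u_j$ to be a unit vector orthogonal to $g_{1j}^*$. The constants leading to \eqref{eq_Vtilde} involve $M_j,Q_j$ only through bounds on their norms, which then depend only on $d$.

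In (b), the first row of $\Omega$ is nonzero. Otherwise a nonzero affine function would vanish at $r_2,\dots,r_n$, contrary to general position. This row is an affine dependence among the $r_i$, so it has at least $d+2$ nonzero entries. The leader and any $d$ neighbors with $\Omega_{j1}\ne0$ affinely span $\R^d$, which gives \eqref{eq_localizable}. The blocks $\L_{j1}=\Omega_{j1}I_d$ are invertible, so the gains can be scalar. Now apply Theorem~\ref{thm_general}(b).
\end{proof}

References with varying velocity can be followed to any prescribed accuracy.

\begin{corollary}[Time-Varying Velocities]
In the setting of Theorem~\ref{thm_general}(b), let $p^*(t)\in\Sp$ be any $C^2$ reference with bounded acceleration. Multiply $\nu$ and the right-hand sides of the differential equations in \eqref{eq_follower} and \eqref{eq_detleader} by $\lambda>0$. Then
\[
\limsup_{t\to\infty}\big(\|p-p^*\|+\lambda^{-1}\|\dot p-\dot p^*\|\big)\le C\lambda^{-2}\sup_t\|\ddot p^*(t)\|,
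\]
where $C$ does not depend on $\lambda$ or on the reference.
\end{corollary}
\begin{proof}
Let $\lambda=1$ and $w=-\ki\xi-\dot p^*$. In the variables $(\bar\delta,w,\hat z,\alpha)$, the only change to the uniformly exponentially stable closed loop is the input $-\ddot p^*$ in the equation for $w$. This gives the bound. The general case reduces to this one in the time variable $\lambda t$, in which the reference acceleration is divided by $\lambda^2$.
\end{proof}

\section{An Example}

Consider a unit square with one diagonal, which is infinitesimally bearing rigid. Put the leader at a corner, so that $q_2=[1,0]^T$, $q_3=[1,1]^T$ and $q_4=[0,1]^T$. With unit gains, \eqref{eq_aconst} gives $a=[1/2,1/2]^T=q_3/\|q_3\|^2$. The opposite corner is therefore exceptional. If the integral states start at zero, then $\sum_iq_i^Tp_i$ is constant. The leader cannot resize the square and end at its starting point, however it moves.

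If follower $2$ halves its gain, \eqref{eq_aconst} gives $a=[3/5,2/5]^T$. Suppose it alternates between the two gains at sufficiently long, bounded, and otherwise arbitrary intervals. By Proposition~\ref{prop_switch} and Theorem~\ref{thm_iff}, the leader can then impose every translational and scaling maneuver almost surely. It does not need to know which follower switches, or when.

\section{Conclusion}

This paper showed that several leaders are unavoidable for linear time-invariant followers, while one leader suffices under suitable time-varying PI gains. For infinitesimally bearing rigid formations with shape-stabilizing gains, the condition for uniform exponential tracking was characterized exactly, and one fixed randomized leader law succeeds almost surely whenever it holds. A deterministic periodic law also covers affine formations in general position. The analysis assumed exact relative position measurements and did not address collisions. Directed sensing, bearing-only measurements, and the best convergence rate attainable by one leader remain to be studied.

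\end{document}
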